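# Which counters help iterative learners?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Inductive inference, iterative learning, counters, topological separations, recurrence

**Abstract.** An iterative learner sees only its last conjecture and the current datum. Kötzing asked which properties of an accompanying counter make such a learner stronger, and compared six types of counter. We answer the question for *every* set of counters, in the setting where learners need not be computable. A counter type increases learning power if and only if it has a *stopwatch*: a device that reads only the counter and can bound the length of at least one of infinitely many periods. It matches the exact iteration number if and only if it has a *timer*, which bounds every period.

For a single counter this gives a dichotomy. An eventually recurrent counter is useless, and every other counter is as good as the iteration number. Thus neither unboundedness nor monotonicity is needed, and one bit per step can suffice. For computable learners, we show that every computable stopwatch yields a separation, and that computable eventually recurrent counters of finite range yield none.

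## 1. Introduction

In Gold's model of learning in the limit [6], a learner is shown the elements of an unknown language one at a time and must settle on a description of that language. An *iterative* learner [13,15] computes each conjecture from the previous conjecture and the current datum. It can hide data in its conjecture, but only finitely often, since it has to converge. On an infinite language it must therefore let almost all data pass without a trace. When a surprising datum arrives, it cannot tell whether it has discarded ten items or a million.

Case and Moelius [4] showed that iterative learners become stronger when told the iteration number. Kötzing [11] asked why. He defined a *counter* to be any function $c:\mathbb N\to\mathbb N$, whose value $c(i)$ accompanies the $i$th datum, and a *counter type* to be a set of counters, on all of which the learner must succeed. He studied six types. The identity and the strictly increasing counters have the same power. The other four (non-decreasing and unbounded, tending to infinity, unbounded, and onto) have a common smaller power, and give no advantage on infinite languages. Among the properties he considered, only unboundedness and strict monotonicity mattered.

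This paper treats arbitrary counter types. An arbitrary counter can assist a computable learner by granting computation time or by spelling out an oracle. To isolate its effect on *memory*, we compare learners that need not be computable. Differences that survive this step are the *topological* separations of Case and Kötzing [3]. We say that a type *helps* if it makes more classes learnable by such learners, and that it has *full power* if it is as good as the iteration number. Our main results are the following.

* **A counter type helps iff it has a stopwatch** (Theorem 4.1).
* **A counter type has full power iff it has a timer** (Theorem 5.1).

Stopwatches and timers are defined in Section 2.2. Both read a counter that an adversary cuts into periods, and neither sees any data. A timer must come to rest after each cut, and then knows a bound on the length of the preceding period. A stopwatch must come to rest only if the earlier periods were long enough. It may postpone each bound for finitely many periods, and only one of its infinitely many bounds has to be correct. So this very weak ability already helps, and nothing helps without it. Neither theorem assumes anything about the type, not even that it is definable.

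The closest earlier work is [11]. The proof of its Theorem 4.6 hides data under a repeated counter value, and Kötzing explains the resulting separation by the bound that a strictly increasing counter gives on the number of data seen. That idea is our starting point. Topological separations for several kinds of iterative learning are studied in [3], and we claim no novelty for the mere fact that the iteration number helps. Jain and Kinber [7] use the number of data seen as additional information in learning with counterexamples. Other work varies the texts and update constraints [8], the form of the memory [12], or the goal of learning [10]. To our knowledge, no criterion for arbitrary counter types, or even for arbitrary single counters, was known. Our proof uses an infinite game to describe unlearnability, as Bousquet et al. [2] do in a different learning model.

### 1.1. Particular counters

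A counter $c$ is *eventually recurrent* if, for some $t_0$, every finite word occurring in $c$ at a position $\ge t_0$ occurs infinitely often. The two criteria give the following picture.

| Counter type | Helps | Full power |
|---|---|---|
| Identity; strictly increasing counters | yes | yes |
| Any single counter that is not eventually recurrent | yes | yes |
| Non-decreasing counters with $c(i)\ge i/2$ infinitely often | yes | no |
| The four weaker types of [11] | no | no |
| Any type containing an eventually recurrent counter | no | no |

For example, the Thue–Morse sequence is useless, while the characteristic sequence of the powers of two helps. Both statements also hold for computable learners (Theorem 6.3). A simple random walk on $\mathbb Z^d$ helps exactly when $d\ge3$ (Theorem 6.4).

Section 2 fixes the definitions. Section 3 describes the classes that cannot be learned without a counter. Sections 4 and 5 prove the two criteria, and Section 6 applies them.

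## 2. Mathematical preliminaries

For a finite or infinite sequence $s$, we write $|s|$ for its length, $s(i)$ for its entries, and $s[i]$ for its prefix of length $i$. Juxtaposition denotes concatenation, and $\le$ between sequences is pointwise. The set of finite sequences of natural numbers is $\mathbb N^*$. We put $[0,n)=\{0,\dots,n-1\}$ and $\max\emptyset=0$. A map $G:\mathbb N^{\mathbb N}\to\mathbb N^{\mathbb N}$ is continuous iff each value $G(q)(k)$ is determined by a finite prefix of $q$.

We use two published theorems.

* *Borel determinacy* ([14]; see [9, Theorem 20.5]). In a two-player game of length $\omega$ with perfect information, any discrete set of moves and a Borel winning condition, one player has a winning strategy.
* *The Galvin–Prikry theorem* [5]. Let $Y$ be a Borel set of strictly increasing infinite sequences. Every infinite $N\subseteq\mathbb N$ has an infinite subset $M$ such that either all or none of the strictly increasing sequences from $M$ lie in $Y$.

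The next lemma is a well-known consequence of the second theorem.

**Lemma 2.1.** *For every Borel map $d:\mathbb N^{\mathbb N}\to\mathbb N^{\mathbb N}$ there is an infinite $M\subseteq\mathbb N$ such that the restriction of $d$ to the strictly increasing sequences from $M$ is continuous.*

*Proof.* List the sets $\{X: d(X)(k)=n\}$ as $Y_0,Y_1,\dots$. Choose infinite sets $N_0\supseteq N_1\supseteq\cdots$ with minima $m_0<m_1<\cdots$ such that, for each increasing $s$ from $\{m_0,\dots,m_{j-1}\}$, membership of $sZ$ in $Y_j$ is the same for all increasing $Z$ from $N_j$. Each step takes finitely many applications of the Galvin–Prikry theorem. For increasing $X$ from $M=\{m_0,m_1,\dots\}$, membership in $Y_j$ then depends only on $X[j+1]$. □

**Lemma 2.2.** *Let $L\subseteq\mathbb N$ and let $A_0,A_1,\dots$ be sets. There are finite $D_i\subseteq A_i$ with $L=\bigcup_iD_i$ iff $L\subseteq\bigcup_iA_i$ and $L\setminus\bigcup_{i\ge k}A_i$ is finite for every $k$.*

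*Proof.* Necessity is clear. For sufficiency, put $x\in L$ into $D_i$ for the least $i\ge x$ with $x\in A_i$. If there is none, use the greatest $i$ with $x\in A_i$. Then $D_i\subseteq[0,i+1)\cup(L\setminus\bigcup_{j>i}A_j)$, which is finite. □

### 2.1. Learning criteria

A *language* is a computably enumerable subset of $\mathbb N$, and $W_e$ is the language with index $e$. In particular, every class of languages is countable. The *content* of a sequence over $\mathbb N\cup\{\#\}$ is the set of numbers in it; $\#$ is the pause symbol. A *text for* a set is an infinite sequence with that set as its content.

A *learner* $h$ has an initial state $e_0\in\mathbb N$. On a text $T$ and a counter $c$ it passes through the states
$$e_{i+1}=h(e_i,T(i),c(i)).$$
A *counter type* is a nonempty set $R\subseteq\mathbb N^{\mathbb N}$. The learner *learns $L$ with $R$* if, for all texts for $L$ and all $c\in R$, its states are eventually equal to a single $e$ with $W_e=L$. We read the output "?" of [11] as a repetition of the previous conjecture. By padding, a state can carry any finite memory besides its conjecture. We describe learners in this way, and must then show that the memory converges.

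Let $\mathbf{It}[R]$ be the collection of classes learnable with $R$ by arbitrary learners, and let $\mathbf{It}$ be the collection for a constant counter, that is, for no counter. For partial computable learners we keep the notation $\mathbf{TxtCtr}[R]\mathbf{ItEx}$ and $\mathbf{TxtItEx}$ of [11]. The type $\mathrm{Id}$ contains only the identity. A learner that knows $i$ can use $c(i)$ for a fixed $c\in R$, so
$$\mathbf{It}\subseteq\mathbf{It}[R]\subseteq\mathbf{It}[\mathrm{Id}].$$
The type $R$ *helps* if the first inclusion is proper. It has *full power* if the second is an equality.

We need the locking lemma of Blum and Blum [1] in the following form.

**Lemma 2.3.** *Let $h$ learn $L$ with $\{c\}$, and let $\sigma$ be a finite sequence with $\mathrm{content}(\sigma)\cup P=L$. There is a finite $\tau$ over $P\cup\{\#\}$ such that the state $e$ after $\sigma\tau$ satisfies $W_e=L$ and $h(e,x,c(i))=e$ for all $x\in P\cup\{\#\}$ and $i\ge|\sigma\tau|$.*

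*Proof.* Suppose every $\tau$ had a continuation over $P\cup\{\#\}$ on which the state changes. Alternating such continuations with the elements of $P$ would give a text for $L$ on which $h$ diverges. So some $\tau$ has no such continuation. Continuing it by a text for $P$ shows that $W_e=L$. □

### 2.2. Observers

An *observer* has states in $\mathbb N$, an initial state, and two transition functions. One gives the new state from the old state and a counter value. The other gives the new state from the old state alone, and is applied when the observer is *called*.

A *run* on a counter $c$ is given by cutting $c$ into nonempty words, the *periods*. Either $c=u_0u_1u_2\cdots$, or $c=u_0\cdots u_k$ with $u_k$ infinite. The observer reads the periods in order and is called after each finite one. The *record* of the run is the sequence $q$ in which $q(i)$ is the state at the end of the finite period $u_i$, just before the call. A run with finitely many calls *converges* if its state is eventually constant.

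**Definition 2.4.** A *stopwatch* for $R$ consists of an observer, a function $g:\mathbb N^*\to\mathbb N$ and a continuous map $G:\mathbb N^{\mathbb N}\to\mathbb N^{\mathbb N}$ such that the following hold on all counters from $R$.

* **(S1)** A run with finitely many calls and record $q$ converges, provided all its finite periods have length at least $g(q)$.
* **(S2)** A run with infinitely many calls and record $q$ has $|u_k|<G(q)(k)$ for at least one $k$.

The stopwatch is *computable* if the observer, $g$ and $G$ are.

**Definition 2.5.** A *timer* for $R$ consists of an observer and a function $f:\mathbb N\to\mathbb N$ such that the following hold on all counters from $R$.

* **(T1)** Every run with finitely many calls converges.
* **(T2)** If a value read in period $k\ge1$ leaves the current state $p$ unchanged, then $|u_{k-1}|\le f(p)$.

A stopwatch or timer for $R$ also serves for every subtype of $R$.

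**Lemma 2.6.** *A type has no stopwatch if it contains (i) an eventually recurrent counter, or (ii) all non-decreasing onto counters.*

*Proof.* Suppose it has one. We construct words $v_k$ and states $q(k)$ such that, after record $q[k]$, reading $v_k$ at the start of period $k$ leads to $q(k)$.

(i) Let $t_0$ witness that $c$ is eventually recurrent, and let $Z$ be the set of values at positions $\ge t_0$. We maintain that $v_0$ is a prefix of $c$ longer than $t_0$, that each later $v_k$ occurs infinitely often in $c$, and that no value in $Z$ changes $q(k)$.

Given $v_0,\dots,v_{k-1}$, make $k$ cuts in $c$ so that each period $i<k$ begins with $v_i$ and has length at least $g(q[k])$. This is possible by choosing late occurrences. The rest of each such period consists of values from $Z$, so the record is $q[k]$. By (S1) the run converges. Let $q(k)$ be its limit, and let $v_k$ be a prefix of the last period, longer than $t_0$, after which the state is constant. Every value in $Z$ occurs later, so none changes $q(k)$.

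Having defined all of $q$, cut $c$ in the same way infinitely often, with $|u_k|\ge G(q)(k)$ for all $k$. This contradicts (S2).

(ii) Now the $v_k$ are consecutive segments of $0,1,2,\dots$, and we maintain that the last value of $v_k$ does not change $q(k)$. Given $v_0,\dots,v_{k-1}$, lengthen each to at least $g(q[k])$ by repeating its last value, and use the rest of the identity as the last period. This run converges by (S1), which supplies $v_k$ and $q(k)$. Finally, lengthening every $v_k$ to at least $G(q)(k)$ contradicts (S2). □

## 3. Classes that are not learnable without a counter

We show that every class outside $\mathbf{It}$ contains a configuration of one particular form. Think of an adversary who works in phases. In the phase indexed by $s$, he presents a set $P_s$ until the learner settles on a language $K_s$. The next entry of $s$ bounds the data he has had to show. He then slips further elements of $P_s$ past the learner and begins the next phase.

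**Definition 3.1.** Let $K_s\in\mathcal L$ and $P_s\subseteq\mathbb N$ be given for all $s\in\mathbb N^*$. A *selection along* a finite or infinite sequence $s$ is a sequence of finite sets $D_i$, $i<|s|$, with
$$P_{s[i]}\cap[0,s(i))\subseteq D_i\subseteq P_{s[i]}.$$
The family $(K_s,P_s)$ is a *trap* in $\mathcal L$ if the following hold.

* **(K1)** For every finite $s$, some selection along $s$ satisfies $K_s=P_s\cup\bigcup_iD_i$.
* **(K2)** For every $X\in\mathbb N^{\mathbb N}$, the sequence $(K_{X[j]})_j$ is not eventually constant, and the union of some selection along $X$ belongs to $\mathcal L$.

**Theorem 3.2.** *Every class $\mathcal L\notin\mathbf{It}$ has a trap.*

*Proof.* Consider the following game. In round $i$, Student plays a language $C_i$ and a set $I_i\subseteq\mathbb N\cup\{\#\}$ of data that she will ignore. Adversary either plays some $x_i\in(\mathbb N\cup\{\#\})\setminus I_i$ or stops.

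A text *matches* the play if it has the form $\rho_0x_0\rho_1x_1\cdots$ with each $\rho_i$ a finite sequence over $I_i$. If Adversary stops in round $n$, the text instead ends with an infinite $\rho_n$ over $I_n$. Adversary wins if a text for some $L\in\mathcal L$ matches the play and, in case he stops in round $n$, also $L\ne C_n$.

An infinite play is matched by a text for $L$ iff all $x_i$ lie in $L\cup\{\#\}$ and the condition of Lemma 2.2 holds with $A_i=I_i\cup\{x_i\}$. Since $\mathcal L$ is countable, the game is Borel.

A winning strategy for Student gives a learner for $\mathcal L$ without a counter: store Adversary's moves so far, conjecture $C_i$, ignore $I_i$, and treat any other datum as his next move. So Adversary has a winning strategy. Fix one.

*Construction.* We define positions $\pi_s$, consistent with this strategy, at which Student is to move. The position $\pi_\emptyset$ is empty. The *phase* of $s$ begins with the last move of $\pi_s$, or at the start of the play if $s$ is empty.

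Student *waits* by playing $(\emptyset,\emptyset)$. If she waits forever from $\pi_s$, Adversary never stops, since no text would match. Hence a text for some $K_s\in\mathcal L$ matches the resulting infinite play. Let $P_s\subseteq K_s$ be the set of numbers he plays in this unending phase, and put
$$J_s=\bigcup\{P_{s[i]}: i\le|s|,\ K_{s[i]}=K_{s[i+1]}=\dots=K_s\}\subseteq K_s.$$

For any $n$, Student can instead wait only until all of $P_s\cap[0,n)$ has been played in the phase, and then play $(K_s,J_s\cup\{\#\})$. Call $s$ *terminal* if Adversary answers by stopping for infinitely many $n$. If $s$ is not terminal, choose for each $m$ some $n\ge m$ for which he does not stop, and let $\pi_{sm}$ be the position after his answer. Proper extensions of terminal sequences are treated below.

Take a text matching a play through $\pi_s$. Its part in the phase of $s[i]$, for $i<|s|$, has a finite content that includes $P_{s[i]}\cap[0,s(i))$ and is included in $J_{s[i]}$. Each element outside $P_{s[i]}$ lies in some $P_{s[i']}$ with $i'<i$ and $K_{s[i']}=\dots=K_{s[i]}$. Reassigning it to $i'$ turns these contents into a selection along $s$. Applied to the text for $K_s$, this proves (K1). In particular, $K_s\setminus P_s$ is finite.

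*Branches with no terminal prefix.* Let $X$ be such a branch. The last move of $\pi_{X[j+1]}$ lies in $P_{X[j+1]}\setminus J_{X[j]}$. If $K_{X[j]}$ were eventually a constant $K$, the sets $J_{X[j]}$ would eventually form a strictly increasing chain of cofinite subsets of $K$, which is impossible.

The play $\bigcup_j\pi_{X[j]}$ is matched by a text for some $L\in\mathcal L$. Reassign its elements as above. Since $(K_{X[j]})_j$ is constant only on finite intervals, each index receives finitely many elements. We obtain a selection with union $L$, proving (K2).

*Extensions of a terminal $s$.* For every $m$, Adversary stops for some $n\ge m$, and so wins with a language $L_m\in\mathcal L\setminus\{K_s\}$. The content of the last phase lies between $P_s\cap[0,m)$ and $J_s$. Its elements outside $P_s$ are finitely many and can also be reassigned. Thus
$$L_m=E_m\cup\bigcup_{i<|s|}D_i,\qquad P_s\cap[0,m)\subseteq E_m\subseteq P_s,$$
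for some set $E_m$ and some selection along $s$. As in Gold's argument [6], we now alternate. For nonempty $u$, put
$$(K_{su},P_{su})=\begin{cases}(L_{\max u},E_{\max u})&\text{if $|u|$ is odd,}\\(K_s,P_s)&\text{if $|u|$ is even.}\end{cases}$$
For (K1), extend the appropriate selection along $s$ by the smallest permitted sets. These lie in $P_s\cap[0,\max u)\subseteq P_{su}$.

Along any $X$ extending $s$, the languages are not eventually constant. Extend the selection given by (K1) for $s$ by $D_i=P_{X[i]}\cap[0,X(i)+i)$ for $i\ge|s|$. Its union is $K_s$, proving (K2). □

## 4. Counter types that help

**Theorem 4.1.** *A counter type $R$ helps iff it has a stopwatch. If it has a computable stopwatch, then some uniformly decidable class of infinite languages belongs to $\mathbf{TxtCtr}[R]\mathbf{ItEx}\setminus\mathbf{It}$.*

### 4.1. From learners to stopwatches

The following construction is used here and in Section 5. Let a learner $h$ and a family $(K_s,P_s)$ be given. Let $q\mapsto\hat q$ be a map on sequences that preserves lengths and prefixes and satisfies $\hat q\ge q$.

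The *simulating observer* has *active* steps, in which it feeds $h$ a datum together with the current counter value, and *idle* steps, in which it does nothing. Its state is a log of all calls and all pairs fed so far. Logs are coded injectively by numbers exceeding both their length and all data in them. The log determines the current state $e$ of $h$ and the record $q$ so far. Put $s=\hat q$, and number the active steps within each period by $0,1,2,\dots$. On counter value $z$, the observer acts as follows.

* If the preceding step of this period was active step $2r$, it feeds the $r$th entry of a fixed text for $P_s$.
* Otherwise, if $h(e,x,z)\ne e$ for some $x\in P_s\cup\{\#\}$, it feeds such an $x$.
* Otherwise, if $W_e\ne K_s$, it feeds $\#$.
* Otherwise the step is idle.

A *filling* of a run on $c$ is a text that has the fed data at the active steps and arbitrary elements of the relevant $P_s\cup\{\#\}$ at the idle steps. The construction has three properties.

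**(F1)** On any filling and the counter $c$, the learner $h$ passes through the simulated states. Indeed, the data at idle steps do not change its state.

**(F2)** Let $D_i$ come from a selection along $\hat q$, where $q$ is the record. If $|u_i|\ge q(i)+|D_i|$, then period $i$ has an idle step and can be filled to have content exactly $D_i$. This is because it has fewer than $q(i)$ active steps, and the numbers fed in them lie in $P_{\hat q[i]}\cap[0,q(i))\subseteq D_i$.

**(F3)** Suppose a run with finite record $q$ does not converge, and let $s=\hat q$. Then in every filling the last period has content $P_s$, and $h$ does not converge to an index for $K_s$. The odd-numbered active steps give the first statement, and the even-numbered ones give the second.

**Lemma 4.2.** *If $\mathcal L\in\mathbf{It}[R]$ has a trap, then $R$ has a stopwatch.*

*Proof.* Let $h$ learn $\mathcal L$ with $R$, and fix an enumeration of $\mathcal L$. For $X\in\mathbb N^{\mathbb N}$, let $L(X)$ be the first language that is the union of a selection along $X$. A language is such a union iff it contains every $P_{X[i]}\cap[0,X(i))$ and satisfies the condition of Lemma 2.2 with $A_i=P_{X[i]}$. So $L(X)$ depends on $X$ in a Borel way.

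Let $D_i(X)$ be the set constructed for $L(X)$ in the proof of Lemma 2.2, together with $P_{X[i]}\cap[0,X(i))$. These sets form a selection with union $L(X)$, and the map $d(X)(i)=|D_i(X)|$ is Borel.

Take $M$ from Lemma 2.1. Let $\hat q(i)$ be the least element of $M$ above $q(i)$ and all earlier entries of $\hat q$. We claim that the simulating observer for $h$, the trap and this map yields a stopwatch.

For finite $q$, take the selection given by (K1) for $\hat q$, and let $g(q)=\max_i(q(i)+|D_i|)$. Suppose a run violates (S1). By (F2) and (F3), it has a filling that is a text for $K_{\hat q}$ on which $h$ fails. This is a contradiction.

For infinite $q$, let $G(q)(i)=q(i)+d(\hat q)(i)$. This map is continuous by the choice of $M$. Suppose a run violates (S2). By (F2), it has a filling that is a text for $L(\hat q)$, and every period has an idle step. At an idle step of period $i$, the learner conjectures $K_{\hat q[i]}$. By (K2) it does not converge, again a contradiction. □

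Theorem 3.2 and Lemma 4.2 show that every helpful type has a stopwatch. A constant counter has no stopwatch by Lemma 2.6, so we also obtain the following.

**Corollary 4.3.** *A class belongs to $\mathbf{It}$ iff it has no trap.*

### 4.2. From stopwatches to learners

Let $(O,g,G)$ be a stopwatch for $R$. To finish the proof of Theorem 4.1, we build a class in $\mathbf{It}[R]$ that has a trap.

The class has a block $A_k$ of data for each period. To keep a learner from converging, an adversary must hide a long interval of every block, and (S2) prevents this. Additional finite sets $F_s$ deal with the proviso in (S1): either the periods were long enough to hide $F_s$, or the learner sees an element of $F_s$ and no longer needs the observer.

*The class.* Put
$$E_k(X)=X(k)+X(k+1)+1+\max\{G(q)(k):q\le X\}.$$
The set $\{q:q\le X\}$ is compact. So there is a $j$ such that $q[j]$ determines $G(q)(k)$ for all $q\le X$. The maximum therefore exists and is the same for all extensions of $X[j]$. Thus $E_k$ is continuous. If $G$ is computable, we can search for such a $j$, so $E_k$ is computable uniformly in $k$.

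For finite $s$, choose values $E_k(s)\in\mathbb N\cup\{\infty\}$ so that a finite value is shared by all finite and infinite extensions of $s$, and so that every $X$ has a prefix with a finite value. In the computable case, run the computation of $E_k$ on $s$ for $|s|$ steps. Note that
$$E_k(s)<\infty\ \Longrightarrow\ |s|>k+1\ \text{ and }\ E_k(s)>s(k)+s(k+1).\tag{1}$$

Fix an effective coding of pairwise distinct numbers $w_t$ and $a_{k,n}$, with $a_{k,n}\ge n$. Here $t$ ranges over the nonempty finite sequences, and we call $w_t$ a *marker of length* $|t|$. Let $A_k=\{a_{k,n}:n\in\mathbb N\}$. For $s$ of length $j$, let $P_s$ consist of

* the markers $w_t$ for nonempty prefixes $t$ of $s$;
* the markers $w_t$ with $|t|\le j-2$, $t(0)=s(0)$ and $\max t<j$;
* the $a_{k,n}$ with $k<j$ such that $n<s(k)$ or $E_k(s)\le n<j$;
* all of $A_j$.

Choose pairwise disjoint finite sets $N_s$ of numbers greater than $j+\max s$, such that $|N_s|\ge g(q)$ for every $q$ of length $j$ with entries at most $j+\max s$. Define
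$$F_s=\{a_{k,n}:k<j,\ n\in N_s\},\qquad K_s=P_s\cup F_s,\qquad L_m=\{w_t:t(0)=m\}\cup\bigcup_kA_k.$$
Let $\mathcal L$ consist of all $K_s$ and all $L_m$. The definitions give three facts.

* **(a)** The set $P_s\setminus A_{|s|}$ is finite and is contained in $P_{s'}$ for every extension $s'$ of $s$.
* **(b)** If $w_t\in K_s$ and $|t|\ge|s|-1$, then $t$ is a prefix of $s$.
* **(c)** $F_s\cap K_{sm}=\emptyset$ for all $m$.

**Claim 1.** *The family $(K_s,P_s)$ is a trap in $\mathcal L$.*

*Proof.* For (K1), take $D_i=(P_{s[i]}\cap[0,s(i)))\cup(F_s\cap A_i)$. The first part lies in $P_s$, by (a) and $a_{i,n}\ge n$.

For (K2), the languages $K_{X[j]}$ are pairwise different. Take
$$D_i=(P_{X[i]}\setminus A_i)\cup\{a_{i,n}:n<E_i(X)\}.$$
Every $w_t$ with $t(0)=X(0)$, and every $a_{k,n}$ with $n\ge E_k(X)$, lies in $P_{X[i]}\setminus A_i$ for large $i$. So the union is $L_{X(0)}$. □

A *certificate* consists of a marker $w_t$ and the elements
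$$a_{0,n_1},\ a_{1,n_2},\ \dots,\ a_{k-1,n_k}\qquad\text{and}\qquad a_{k,0},\ a_{k,1},\ \dots,\ a_{k,n_k},$$
where $k\ge0$, $t(0)=n_0<n_1<\dots<n_k$ and $|t|>k+n_k$.

**Claim 2.** *No $K_s$ contains a certificate. A subset of $L_m$ contains one if it contains all markers of $L_m$, almost all of each $A_i$, and all of some $A_k$.*

*Proof.* The second statement is immediate. Suppose $K_s$ contains a certificate. Then $s(0)=n_0$ and $|s|>k+n_k$, so the certificate avoids $F_s$ and $A_{|s|}$.

If $i<k$ and $s(i)\le n_i$, then $a_{i,n_{i+1}}\in P_s$ forces $E_i(s)\le n_{i+1}$. By (1), $s(i+1)\le n_{i+1}$. Inductively $s(k)\le n_k$, so $a_{k,s(k)}$ is in the certificate. But it is not in $P_s$, since $E_k(s)>s(k)$. □

*The learner.* It records data in a finite set $V$, initially empty. Its *level* $\ell$ is the greatest length of a marker in $V$, or $0$ if there is none. We say that $V$ *points to* $s$ if $|s|=\ell$ and $V\subseteq K_s$. By (b), there is at most one such $s$.

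Once $V$ contains a certificate, with marker $w_t$, the learner conjectures $L_{t(0)}$ and never changes again. Until then it conjectures $K_s$ if $V$ points to $s$, and $\emptyset$ otherwise.

The learner starts in *timing mode*. In this mode it also stores a state of $O$, a queue of counter values, and whether it has dropped a datum at the current level. It processes an input $(x,z)$ as follows.

1. In timing mode, append $z$ to the queue. Let $O$ read and remove values from the front of the queue for as long as the state it would reach is at most $n$ for some $a_{\ell,n}\in V$.
2. *Drop* $x$ if $x\in A_\ell$, $V$ points to some sequence, and, in timing mode, the queue is empty. Otherwise add $x$ to $V$, unless $x=\#$.
3. In timing mode, if the level has increased by exactly one and a datum was dropped at the old level, call $O$ and keep the queue. If the level has increased in any other way, or if $V$ now points to some $s$ and meets $F_s$, leave timing mode for good.

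While timing mode lasts, $O$ follows a run on the true counter, possibly with a lag, and its period number is the level. For every completed period $k$, with $q$ the record,
$$\text{at most }|u_k|\text{ elements of }A_k\text{ are dropped,}\tag{2}$$
$$q(k)\le n\text{ for some }a_{k,n}\text{ recorded before the call.}\tag{3}$$
For (2), note that whenever a datum is dropped at level $k$, its counter value has just been read in period $k$. Statement (3) is enforced by step 1.

**Claim 3.** *The learner learns every $K_s$ with $R$.*

*Proof.* Let $j=|s|$. No certificate appears. Markers are never dropped, so $V$ eventually points to $s$ forever. Also $V\setminus A_j$ stabilizes, since $K_s\setminus A_j$ is finite. If the learner leaves timing mode, it eventually drops all data from $A_j$ and converges.

Suppose it stays in timing mode. Then it calls $O$ exactly $j$ times, with some record $q$, and $V$ never meets $F_s$. So all of $F_s$ is dropped, and $V\subseteq P_s$. By (3), the entries of $q$ are at most $j+\max s$. By (2), each finite period has length at least $|N_s|\ge g(q)$. By (S1), the run with these calls converges. In particular, it uses only finitely many states.

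If the queue were nonempty after step 1 at almost all times, almost all of $A_j$ would be recorded. Step 1 would then empty the queue, a contradiction. So the queue is emptied at some time, at level $j$, after the run has converged. From then on it is emptied at every step, all data from $A_j$ are dropped, and the memory converges. □

**Claim 4.** *The learner learns every $L_m$ with $R$.*

*Proof.* It suffices to show that a certificate is recorded. Suppose not. Then all markers of $L_m$ are recorded and the level tends to infinity. So only finitely many elements of each $A_k$ are dropped. By Claim 2, something is dropped at every level.

It follows that the learner stays in timing mode. No level is skipped or passed without a drop. Moreover, if $V$ ever pointed to some $s$ and met $F_s$, then by (b) and (c) it could never point to a sequence of length $|s|+1$, and nothing would be dropped at that level.

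Hence, when a datum is dropped at level $j$, the set $V$ points to some $s_j$ and is contained in $P_{s_j}$. By (b), $s_{j+1}$ extends $s_j$. Let $X=\bigcup_js_j$, and let $q$ be the infinite record of $O$.

The element $a_{k,n}$ in (3) lies in $P_{X[k+1]}$, and $E_k(X[k+1])=\infty$ by (1). So $q(k)\le n<X(k)$, and thus $q\le X$.

Every recorded datum lies in $P_{X[j]}$ for all large $j$. Therefore no $a_{k,n}$ with $X(k)\le n<E_k(X)$ is recorded, and all of these are dropped. By (2),
$$|u_k|\ge E_k(X)-X(k)>G(q)(k)\quad\text{for every }k.$$
This contradicts (S2). □

By Claims 1, 3 and 4 and Corollary 4.3, $\mathcal L\in\mathbf{It}[R]\setminus\mathbf{It}$. If the stopwatch is computable, the sets $N_s$ can be chosen computably. Then $\mathcal L$ is uniformly decidable and every test made by the learner is decidable. This completes the proof of Theorem 4.1. □

## 5. Counter types of full power

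Full power can be tested on one fixed class. We keep the numbers $w_t$ and $a_{k,n}$, add further distinct numbers $y_{s,m}$, and define $K_s$ anew. For $s$ of length $j$, let
$$Q_s=\{w_t:t\text{ a nonempty prefix of }s\}\cup\{a_{k,n}:k<j,\ n<s(k)\},\qquad K_s=Q_s\cup A_j.$$
For $j\ge1$ and $m\in\mathbb N$, let
$$M_{s,m}=Q_s\cup\{y_{s,m}\}\cup\{a_{j,n}:n<m\},$$
$$\Delta_{s,m}=\{a_{j,m}\}\cup\{a_{j-1,n}:s(j-1)\le n<s(j-1)+m\}.$$
Let $\mathcal M$ consist of all the languages $K_s$, $M_{s,m}$ and $M_{s,m}\cup\Delta_{s,m}$.

**Theorem 5.1.** *For every counter type $R$, the following are equivalent.*

1. *$R$ has full power.*
2. *$\mathcal M\in\mathbf{It}[R]$.*
3. *$R$ has a timer.*

*Proof.* **1 ⇒ 2.** We learn $\mathcal M$ with $\mathrm{Id}$. The learner stores a set $V$, with its level $\ell$ defined as before, and the time $t$ at which the level last increased (initially $0$). It drops $x$ if $x\in A_\ell$ and $V$ contains some $a_{\ell,n}$ with $n\ge t$. It records all other numbers.

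If $y_{s,m}\in V$, it conjectures $M_{s,m}\cup\Delta_{s,m}$ or $M_{s,m}$, according to whether $V$ meets $\Delta_{s,m}$. Otherwise it conjectures $K_s$ for the longest marker $w_s\in V$, or $K_\emptyset$ if there is none.

This learner converges on every language in $\mathcal M$, and is correct on $K_s$ and $M_{s,m}$. Suppose that, on $M_{s,m}\cup\Delta_{s,m}$, it records nothing from $\Delta_{s,m}$. Let $t$ be the time at which it reaches level $j=|s|$. Since it drops $a_{j,m}$, it has recorded some $a_{j,n}$ with $t\le n<m$. But it also dropped $m$ elements of $A_{j-1}$ before time $t$. So $m\le t$, a contradiction.

**2 ⇒ 3.** Let $h$ learn $\mathcal M$ with $R$. Use the simulating observer of Section 4.1 with $P_s=K_s$ and $\hat q=q$. If the record is $s$, the numbers fed in the completed periods lie in $Q_s$. Filling the idle steps with pauses and applying (F3) gives (T1).

We prove (T2) with $f(p)=2p$. Suppose that a step in period $j\ge1$ is idle in state $p$, that the record is $s$, and that $|u_{j-1}|>2p$. All numbers fed so far lie in $M_{s,p}$, and period $j-1$ has at least $p$ idle steps.

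Fill the run up to and including this step in two ways. In the first, use only pauses. In the second, put the $p$ elements of $\Delta_{s,p}\cap A_{j-1}$ at idle steps of period $j-1$, and put $a_{j,p}$ at the present step. By (F1), $h$ reaches the same state on both. Continue both with the same text for $M_{s,p}$. Then $h$ has the same limit behavior on texts for $M_{s,p}$ and $M_{s,p}\cup\Delta_{s,p}$, a contradiction.

**3 ⇒ 1.** Let $(O,f)$ be a timer and let $h$ learn $\mathcal L$ with $\mathrm{Id}$. The new learner lets $O$ read every counter value. It stores the state of $O$, a set $V$ of recorded data and a finite sequence $\sigma$; the last two are initially empty. It works in rounds, which are the periods of $O$. Each round has three stages.

* **(a)** Record all data until a counter value leaves the state $p$ of $O$ unchanged. Then append $f(p)$ pauses to $\sigma$. Round $0$ skips this stage.
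* **(b)** Record all data, for at least one step, until some $\tau$ with content $V$ has the following property. For the state $e$ of $h$ after $\sigma\tau$ and the set
$$I=\{x:h(e,x,i)=e\text{ for all }i\ge|\sigma\tau|\},$$
we have $V\cup\{\#\}\subseteq I$ and $W_e\setminus I$ is finite. Then replace $\sigma$ by $\sigma\tau$.
* **(c)** Conjecture $W_e$ and drop the data in $I$. When a datum outside $I$ arrives, call $O$ and begin the next round with this input.

Consider a text for $L\in\mathcal L$ and a counter from $R$. Stage (a) ends by (T1). By (T2), it appends at least as many pauses as there were data dropped in the preceding round. These data lie in that round's set $I$, so writing them over the pauses does not affect the states of $h$. Let $\sigma^*$ denote $\sigma$ with all these replacements made.

Suppose stage (b) never ends, and let $P$ be the limit of $V$. Then $\mathrm{content}(\sigma^*)\cup P=L$. Take $\tau_0$ from Lemma 2.3. Once $V$ contains its content, $\tau_0$ followed by a listing of $V$ meets the requirement, because $W_e=L$, $P\cup\{\#\}\subseteq I$ and $L\setminus P$ is finite. So stage (b) ends.

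If there are infinitely many rounds, the sequences $\sigma^*$ form a text for $L$. From some round on, $e$ is therefore a fixed index for $L$. The sets $I$ then increase from round to round, each gaining the element of $L$ that ended the previous round. This is impossible, as $L\setminus I$ is finite.

So there is a last round. Following $\sigma^*$ by the data of its stage (c) gives a text for $L$ on which $h$ converges to $e$. Hence $W_e=L$, and the memory converges by (T1). □

## 6. Particular counters

We begin with the types of [11], and with a type showing that the two criteria differ.

**Theorem 6.1.** *The strictly increasing counters have full power, and the four weaker types of [11] do not help. The type $S$ of non-decreasing counters with $c(i)\ge i/2$ for infinitely many $i$ has a computable stopwatch but does not have full power.*

*Proof.* Each of the four weaker types contains all non-decreasing onto counters, so Lemma 2.6 and Theorem 4.1 apply.

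Let $O_1$ be the observer that stores the first value $z_k$ of period $k$ and erases it when called. All its runs with finitely many calls converge. On strictly increasing counters $|u_{k-1}|\le z_k$, so it gives a timer.

Consider a run of $O_1$ with infinitely many calls on $c\in S$. Choose a position $i$ outside period $0$ with $c(i)\ge i/2$, say in period $k+1$. Then $|u_k|\le i\le2c(i)\le2z_{k+2}$. So $G(q)(k)=2z_{k+2}+1$ gives a computable stopwatch.

Suppose $S$ had a timer. Run it on the identity, and call it after a value that leaves its state unchanged. Some later value leaves a state $p$ unchanged. Repeating the former value makes $u_0$ longer than $f(p)$, keeps the counter in $S$, and does not affect period $1$. This contradicts (T2). □

For a single counter there is no intermediate case.

**Theorem 6.2.** *For every counter $c$,*
$$\mathbf{It}[\{c\}]=\begin{cases}\mathbf{It}&\text{if $c$ is eventually recurrent,}\\ \mathbf{It}[\mathrm{Id}]&\text{otherwise.}\end{cases}$$

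*Proof.* The first case follows from Lemma 2.6 and Theorem 4.1.

In the second case, words that occur only finitely often begin at arbitrarily late positions. Extending them to the left shows that such a word begins at every position. Let the observer store the word read in the current period until that word is one that occurs only finitely often, and then keep its state until called. Let $f$ give the last position at which the stored word begins. This is a timer, so Theorem 5.1 applies. □

Recurrence also governs the original, computable model in the following cases.

**Theorem 6.3.** *Let $c$ be a computable counter.*

1. *If $c$ has finite range and is eventually recurrent, then $\mathbf{TxtCtr}[\{c\}]\mathbf{ItEx}=\mathbf{TxtItEx}$.*
2. *Suppose $c$ is not eventually recurrent, and it is decidable whether a given word has an occurrence beginning after a given position. Then $\mathbf{TxtCtr}[\{c\}]\mathbf{ItEx}\setminus\mathbf{It}$ contains a uniformly decidable class of infinite languages.*

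*Proof.* **Part 1.** Let $t_0$ witness eventual recurrence, and let $Z$ be the finite set of values at positions $\ge t_0$. Let the partial computable $h$ learn $\mathcal L$ with $\{c\}$. A state $e$ *absorbs* $x$ if $h(e,x,z)=e$ for all $z\in Z$.

The new learner works in rounds. Each begins with a state $e$ of $h$, at first the initial one. The learner records all data in $V$, counts its steps, and searches for a sequence $\tau$ over $V\cup\{\#\}$ and a word $v$ of the same length such that:

* $v$ is a prefix of $c$ longer than $t_0$ in round $0$, and occurs at a position $\ge t_0$ in later rounds;
* when started in $e$ on data $\tau$ and counter values $v$, the learner $h$ stays in one state $e'$ throughout a final stretch where $\tau$ has only pauses and $v$ shows all of $Z$;
* $e'$ absorbs every element of $V$.

At its $n$th step it tries all pairs whose length and position are at most $n$, testing the conditions in this order. On success it stops counting, conjectures $W_{e'}$ and drops the data absorbed by $e'$. Any other datum begins a new round, with starting state $e'$. The second condition ensures that $e'$ absorbs $\#$.

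Consider a text for $L\in\mathcal L$. The successful pairs can be laid out along $c$, by placing each word $v$ after the first at a sufficiently late occurrence. Fill the space after each pair with the data received in its round and with pauses. All these are absorbed, so $h$ passes through the simulated states. Any candidate pair can be placed next. If its final state absorbs $\#$, it can be followed by pauses and then by any $(x,z)\in L\times Z$. Thus all computations of $h$ that we use occur on texts for $L$, and they halt.

Suppose a search never succeeds. Apply Lemma 2.3 to the layout so far, with $P$ the limit of $V$. The resulting sequence, extended by enough pauses, gives a pair that would eventually be accepted. So every search succeeds.

Consecutive rounds end in different states, because only the later state absorbs the datum that began its round. Infinitely many rounds would therefore give a text for $L$ on which $h$ diverges. In the last round, the layout followed by the remaining data is a text for $L$ on which $h$ converges to $e'$. So $W_{e'}=L$.

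**Part 2.** Let the observer store the word $v$ read in the current period. It stops extending $v$ once some prefix of $v$ has no occurrence beginning after position $|v|$. This happens in every infinite period, since a word with finitely many occurrences begins at every position.

Let $v$ be the word stored at the end of period $1$. If the observer has stopped, then $|u_0|\le|v|$. Otherwise $|u_1|=|v|$. So $G(q)(k)=|v|+1$ gives a computable stopwatch, and Theorem 4.1 applies. □

Finally, we let the counter be random. The learner must succeed on all texts, for a set of counters of probability one.

**Theorem 6.4.** *The trajectories of an irreducible Markov chain on a subset of $\mathbb N$ include a helpful type of probability one iff the chain is transient. For a stationary process with values in $\mathbb N$, no type of positive probability helps.*

*Proof.* A recurrent irreducible chain almost surely traverses each possible finite path infinitely often. For a stationary process, Poincaré's recurrence theorem shows that almost surely every word that occurs does so infinitely often. In both cases, every type of positive probability contains an eventually recurrent counter, and so does not help.

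For a transient chain, choose $\gamma(z)$ so that a visit to $z$ at a time $\ge\gamma(z)$ has probability at most $2^{-z}$. By the Borel–Cantelli lemma and transience, the type
$$R=\{c:i<\gamma(c(i))\text{ for almost all }i\}$$
has probability one. For the observer $O_1$ from Theorem 6.1, every run on $R$ with infinitely many calls has $|u_k|<\gamma(z_{k+1})$ for all large $k$. This gives a stopwatch. □

By Pólya's theorem, simple random walk on $\mathbb Z^d$, coded into $\mathbb N$, therefore helps in this sense iff $d\ge3$.

## 7. Conclusion

Kötzing observed that a strictly increasing counter lets a learner bound the number of data it has seen. Once computability is set aside, a weak form of this ability is both necessary and sufficient for any counter type to help, and a strong form is necessary and sufficient for full power. For a single counter, both conditions say that the counter is not eventually recurrent.

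For computable learners, our results give a general method of separation and settle the counters covered by Theorem 6.3. They do not classify the purely computational benefits of arbitrary counter types. That problem remains open.

## References

[1] L. Blum, M. Blum, Toward a mathematical theory of inductive inference, Inf. Control 28 (1975) 125–155.

[2] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff, A theory of universal learning, in: Proc. of STOC, 2021.

[3] J. Case, T. Kötzing, Topological separations in inductive inference, in: Proc. of ALT, 2013.

[4] J. Case, S. Moelius, U-shaped, iterative, and iterative-with-counter learning, Mach. Learn. 72 (2008) 63–88.

[5] F. Galvin, K. Prikry, Borel sets and Ramsey's theorem, J. Symb. Log. 38 (1973) 193–198.

[6] E. Gold, Language identification in the limit, Inf. Control 10 (1967) 447–474.

[7] S. Jain, E. Kinber, Iterative learning from texts and counterexamples using additional information, Mach. Learn. 84 (2011).

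[8] S. Jain, T. Kötzing, J. Ma, F. Stephan, On the role of update constraints and text-types in iterative learning, Inf. Comput. 247 (2016).

[9] A. Kechris, Classical Descriptive Set Theory, Springer, New York, 1995.

[10] J. Kleinberg, A. Mehrotra, A. Saberi, G. Velegkas, On language generation in the limit with bounded memory, arXiv:2605.30324, 2026.

[11] T. Kötzing, Iterative learning from positive data and counters, Theor. Comput. Sci. 519 (2014), doi:10.1016/j.tcs.2013.09.023.

[12] T. Kötzing, K. Seidel, Learning languages in the limit from positive information with finitely many memory changes, arXiv:2010.04782, 2020.

[13] S. Lange, T. Zeugmann, Incremental learning from positive data, J. Comput. Syst. Sci. 53 (1996) 88–103.

[14] D. Martin, Borel determinacy, Ann. Math. 102 (1975) 363–371.

[15] R. Wiehagen, Limes-Erkennung rekursiver Funktionen durch spezielle Strategien, Elektron. Inf.verarb. Kybern. 12 (1976) 93–99.
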